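# Adaptive conformal classification with two noisy labels and unknown noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that a conformal classifier can be calibrated for the true label without clean labels and without knowing the confusion matrix. It suffices that each calibration point carries two conditionally independent noisy labels, one of which is correct more often than not on every class. The main tool is a max–min formula for label-conditional coverage, which remains stable even when the confusion matrices and class frequencies are not identifiable. It leads to a convex calibration algorithm that is valid in finite samples and has no tuning parameters. For well-conditioned noise and any number of classes, the algorithm's excess coverage has the same order as that of calibration-conditional inference with clean labels. A variant approaches the smallest prediction sets with label-conditional coverage. Lower bounds show that the coverage rate is optimal, that one label is not enough, and that two labels cannot give the smallest sets with marginal coverage.

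## 1 Introduction

### 1.1 Background and motivation

Conformal inference [1] uses held-out labeled data to turn a classifier into prediction sets with guaranteed coverage. If those labels contain errors, the guarantee concerns the wrong target. Sesia, Wang and Tong [2] showed how to repair it when the errors depend only on the true class. Their method inverts the contamination matrix, which must be known, bounded in advance, or estimated with the help of clean labels.

This requirement is hardest to meet where a correction is most needed, in data sets for which nobody has the true labels. What such data sets often provide is a second opinion. For example, the CIFAR-10H images [3] analyzed in [2] were each labeled by many people.

The obvious plan is to estimate the contamination matrix from the repeated labels and then apply [2]. With two labels per example, this plan has no distribution-free guarantee. The matrix can be unidentifiable when two classes have the same feature distribution, and it is arbitrarily hard to estimate near that case. Yet classes that are hard to tell apart are a main reason to use prediction sets.

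### 1.2 Preview of our contributions and paper outline

We show that the contamination matrix need not be recovered. Two noisy labels determine the distribution of the features within each true class, stably and without any separation between classes. This is all that label-conditional coverage requires.

Section 2 gives a max–min formula for these distributions, with a stability bound that does not depend on the number of classes $K$.

Section 3 turns the formula into three results for $n$ doubly labeled points:

- The class-wise coverage curves can be estimated with average error $O(\sqrt{K/n})$, for arbitrary class frequencies.
- A calibration algorithm guarantees label-conditional coverage at every sample size, with no input about the noise. For balanced classes and well-conditioned noise, its excess coverage is $O(\sqrt{K\log(1/\beta)/n})$ at confidence $1-\beta$, once $n\gtrsim K\log(K/\beta)$. Clean labels give the same order.
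- Given a consistent model for the noisy label, one can approach the smallest valid prediction sets for the true label.

Section 4 shows that the coverage rate is optimal and that the second label is necessary. It also shows that the smallest sets with *marginal* coverage remain out of reach. With two noisy labels, the stronger guarantee is therefore the one that can be met optimally.

Section 5 discusses limitations. All proofs are in the Appendix.

### 1.3 Related work

Einbinder et al. [4] give conditions under which ignoring label noise is conservative. The corrections in [2, 5, 6, 7] remove the bias using a known or separately estimated noise matrix. Other work substitutes label proportions [8] or structural assumptions on the class distributions [9]. Stutz et al. [10] use repeated annotations to cover a draw from an annotation-based label distribution, which is a different target.

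Our model is the classical latent class model [11, 12], with the features as a third measurement. Its parameters are identifiable when the class distributions are distinct [13, 14]. Hu [15] identifies them by an eigendecomposition in which class-conditional expectations appear as eigenvalues, and this algebra also underlies our formula. Bonhomme, Jochmans and Robin [16] develop estimators under such identification conditions.

The work closest in purpose is that of Hanada and Futami [17]. They assess the probability calibration of a binary predictor from repeated labels, after estimating the noise from score groups with different prevalences. Liu, Cheng and Zhang [18] show that, without help from the features, three labels are necessary and sufficient to identify the noise matrix.

It is classical that eigenvalues can be stable when eigenvectors are not [19], and Evert and De Lathauwer [20] develop related perturbation bounds for tensors. Our contributions are the max–min formula, its dimension-free stability, and the resulting finite-sample guarantees at the clean-label rate. The algorithm borrows the principle of Anderson and Rubin [21] of testing a moment condition for every plausible value of a weakly identified parameter. Its threshold search follows Bates et al. [22]. The failure of a single label reflects the non-identifiability studied in [23].

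## 2 Preliminaries

### 2.1 Problem statement

Let $(X_i,Y_i,A_i,B_i)$, $i\in[n+1]$, be i.i.d. copies of $(X,Y,A,B)$. Here $X\in\mathbb R^d$ is a feature vector, $Y\in[K]$ is the true label, $A,B\in[K]$ are noisy labels, and $K\ge2$. We observe $\mathcal D=\{(X_i,A_i,B_i)\}_{i=1}^n$ and want to predict $Y_{n+1}$ from $X_{n+1}$.

Write $P_X$ for the law of $X$, $P_k$ for its law given $Y=k$, and $\rho_k=\mathbb P[Y=k]>0$. Define $T^A_{jl}=\mathbb P[A=j\mid Y=l]$ and $\rho^A_j=\mathbb P[A=j]$, and similarly $T^B$ and $\rho^B_j$. All of these are unknown.

**Assumption 1.** $X$, $A$ and $B$ are mutually independent given $Y$.

**Assumption 2.** $T^A_{ll}>1/2$ for every $l\in[K]$.

The first assumption is that of [2], applied to two independent annotators. The second ties the names of the latent classes to the observed labels. Nothing is assumed about the $P_k$. We measure the quality of the two labels by

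$$
\gamma_A=\min_l\,(2T^A_{ll}-1),\qquad \gamma_B=\min_{v\ne0}\frac{\|T^Bv\|_1}{\|v\|_1}.
$$

Thus $\gamma_B>0$ exactly when $T^B$ is invertible. These constants appear in our bounds but not in our algorithms.

Throughout, $\|\cdot\|$ is the Euclidean norm, $e_j$ is a standard basis vector, and $C$ is an absolute constant that may change between occurrences. For $u\in\mathbb R^K$, we write $u_A$ for the entry of $u$ indexed by $A$.

### 2.2 Relevant technical background

Fix a conformity score $\hat s(x,k)\in[0,1]$, trained on independent data. Thresholds $\hat\tau_k$ define the prediction set

$$
\hat C(x)=\{k:\hat s(x,k)\le\hat\tau_k\}.
$$

Given $\mathcal D$, its coverage on class $k$ is $F_k(\hat\tau_k)$, where $F_k(t)=\mathbb P[\hat s(X,k)\le t\mid Y=k]$. For $\alpha,\beta\in(0,1)$, we seek the calibration-conditional guarantee

$$
\mathbb P\big[F_k(\hat\tau_k)\ge1-\alpha\big]\ge1-\beta\qquad\text{for every }k. \tag{1}
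$$

With $n_k$ clean examples of class $k$, this costs excess coverage of order $\sqrt{\log(1/\beta)/n_k}$ [24].

If $n>1/\alpha$, applying (1) with $(\alpha-1/n,\,1/n)$ in place of $(\alpha,\beta)$ gives the usual label-conditional guarantee

$$
\mathbb P[Y_{n+1}\in\hat C(X_{n+1})\mid Y_{n+1}=k]\ge1-\alpha. \tag{2}
$$

### 2.3 A max–min formula for label-conditional coverage

A known noise matrix can be corrected by giving signed weights to the noisy labels. Our starting point is that the correct weights for class $k$ always lie in the same known set,

$$
\mathcal U_k=\{u\in[-1,1]^K:u_k=1\},
$$

and that every member of this set gives class $k$ positive weight.

**Proposition 1.** Under Assumption 2:

1. $\mathbb E[u_A\mid Y=k]\ge\gamma_A$ for every $u\in\mathcal U_k$.
2. There are $u^k\in\mathcal U_k$ and $c_k\in[\gamma_A,1]$ such that $\mathbb E[u^k_A\mid Y]=c_k\mathbb 1[Y=k]$. They satisfy $\sum_k|u^k_j|\le1/\gamma_A$ for every $j$.
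3. If $\gamma_B>0$, there are $w^k\in\mathbb R^K$ such that $\mathbb E[w^k_B\mid Y]=\gamma_B\mathbb 1[Y=k]$. They satisfy $\sum_k|w^k_j|\le1$ for every $j$.

The vectors $u^k$ and $w^k$ need not be identifiable. The following set, however, depends only on the joint law of the noisy labels:

$$
\mathcal W_k=\{w\in\mathbb R^K:\mathbb E[u_Aw_B]>0\text{ for all }u\in\mathcal U_k\}.
$$

**Theorem 1.** Suppose Assumptions 1–2 hold and $\gamma_B>0$. For every $k$ and every measurable $R\subseteq\mathbb R^d$,

$$
P_k(R)=\max_{w\in\mathcal W_k}\ \min_{u\in\mathcal U_k}\ \frac{\mathbb E\big[u_Aw_B\mathbb 1[X\in R]\big]}{\mathbb E[u_Aw_B]}. \tag{3}
$$

Familiar methods evaluate this ratio at one pair of weights. Ignoring the noise corresponds to $(e_k,\mathbf 1)$. Keeping only the points on which the labels agree corresponds to $(e_k,e_k)$. The correction in [2] corresponds to $(u^k,\mathbf 1)$. The first two are biased in general, and the third needs the noise matrix.

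In (3), correct weights for either label make the weights for the other irrelevant. The value is therefore determined even when the optimizers are not. The same observation gives stability.

**Corollary 1.** Consider two models satisfying Assumptions 1–2, with class distributions $P_k,P'_k$ and with laws $\mathsf P,\mathsf P'$ for $(X,A,B)$. Let $\rho_k$, $\gamma_A$ and $\gamma_B>0$ refer to the first model. Then

$$
\sum_{k=1}^K\rho_k\,d_{\rm TV}(P_k,P'_k)\le\frac{2}{\gamma_A\gamma_B}\,d_{\rm TV}(\mathsf P,\mathsf P').
$$

## 3 General methodology

### 3.1 Adaptive coverage under an unknown contamination model

Fix a class $k$. Our methods use the empirical counterpart of the numerator in (3),

$$
\hat H_t(u,w)=\sum_{i=1}^n u_{A_i}w_{B_i}\mathbb 1[\hat s(X_i,k)\le t],\qquad t\in[0,1].
$$

The counterpart of the denominator is $\hat H_1(u,w)$.

#### 3.1.1 An estimate of the coverage

For each $t$, let $\hat F_k(t)$ be the second component of a minimizer of

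$$
L_t(u,a)=\max_{\|w\|\le1}\big\{\hat H_t(u,w)-a\hat H_1(u,w)\big\}^2+\frac nK\|u\|^2
$$

over $(u,a)\in\mathcal U_k\times[0,1]$. For fixed $a$, this is a ridge regression with box constraints.

**Theorem 2.** Suppose Assumptions 1–2 hold and $\gamma_B>0$. For all $n$, $K$ and class frequencies,

$$
\mathbb E\left[\sum_{k=1}^K\rho_k\sup_{t\in[0,1]}|\hat F_k(t)-F_k(t)|\right]\le\frac{73}{\gamma_A^{3/2}\gamma_B}\sqrt{\frac Kn}.
$$

This is the order attained by empirical distribution functions with clean labels and balanced classes. The bound involves unknown constants, so it does not yet give (1).

#### 3.1.2 The adaptive calibration algorithm

Let $N_{jl}$ count the calibration points with $(A_i,B_i)=(j,l)$. Let $n^A_j$ and $n^B_l$ be the row and column sums of $N$, and let $n_*$ be the smallest of these $2K$ sums. Let $\hat\sigma$ be the smallest singular value of the matrix with entries $N_{jl}/\sqrt{n^A_jn^B_l}$. Put

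$$
z=\sqrt{\log(7/\beta)},\qquad
r_k=\min\left\{\sqrt n+z,\ \frac{\sqrt{2n^A_k}+4z}{\hat\sigma-3z/\sqrt{n_*}}\right\}. \tag{4}
$$

The second term is read as $+\infty$ if $n_*=0$ or if its denominator is not positive. The radius $r_k$ is an upper confidence bound for the empirical norm of the unknown weights $u^k$. Define

$$
\begin{aligned}
\hat{\mathcal U}_k&=\Big\{u\in\mathcal U_k:\sum_j n^A_ju_j^2\le r_k^2\Big\},\\
\hat{\mathcal W}_k&=\big\{w:\|w\|\le1,\ \hat H_1(u,w)\ge0\text{ for all }u\in\hat{\mathcal U}_k\big\}.
\end{aligned} \tag{5}
$$

These sets are compact and convex, and they contain $e_k$ and $0$, respectively. Call a threshold $t$ *certified* if

$$
\max_{w\in\hat{\mathcal W}_k}\ \min_{u\in\hat{\mathcal U}_k}\big\{\hat H_t(u,w)-(1-\alpha)\hat H_1(u,w)\big\}>3zr_k. \tag{6}
$$

> **Algorithm 1: Adaptive classification with two noisy labels**
>
> **Input:** data $\mathcal D$, score $\hat s$, levels $\alpha$ and $\beta$, test features $X_{n+1}$.
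>
> For each $k\in[K]$:
> 1. Compute $r_k$, $\hat{\mathcal U}_k$ and $\hat{\mathcal W}_k$ from (4)–(5).
> 2. Set $\hat\tau_k=\inf\{t\in[0,1]:\text{every }t'\in[t,1)\text{ is certified}\}$.
>
> **Output:** $\hat C(X_{n+1})=\{k:\hat s(X_{n+1},k)\le\hat\tau_k\}$.

The condition in step 2 holds vacuously at $t=1$. Checking (6) is a convex optimization problem in $K$ variables, and there are at most $n+1$ distinct problems per class.

**Theorem 3.** Under Assumptions 1–2, Algorithm 1 satisfies (1) for every $n$ and every score.

This result allows tied scores, identical class distributions, and a second label that carries no information.

#### 3.1.3 A coverage upper bound

Suppose $\gamma_B>0$. Let $\tilde\rho_*=\min_j\min\{\rho^A_j,\rho^B_j\}$, and let $\sigma$ be the smallest singular value of the matrix

$$
Q_{jl}=\frac{\mathbb P[A=j,B=l]}{\sqrt{\rho^A_j\rho^B_l}}.
$$

Both are positive. The number $\sigma\le1$ is the smallest canonical correlation between the two labels, and it does not involve the features.

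**Theorem 4.** Suppose Assumptions 1–2 hold, $\gamma_B>0$, and every $F_k$ is continuous. For each $k$, Algorithm 1 satisfies

$$
\mathbb P\big[F_k(\hat\tau_k)\le1-\alpha+\varphi_k\big]\ge1-\beta
$$

with either of the following deterministic choices of $\varphi_k$.

(a) For every $n$, one may take

$$
\varphi_k=\frac{33z}{\gamma_A\gamma_B\rho_k}\sqrt{\frac Kn}.
$$

(b) If $n\tilde\rho_*\ge3000\,\sigma^{-2}\log(7K/\beta)$, one may take numbers satisfying both

$$
\max_k\varphi_k\le\frac{Cz}{\gamma_A\sigma^3\sqrt{n\tilde\rho_*}},\qquad
\sum_k\rho_k\varphi_k\le\frac{Cz}{\gamma_A\gamma_B\sigma}\sqrt{\frac Kn}.
$$

A simple condition bounds all the noise constants independently of $K$.

**Proposition 2.** Suppose Assumption 1 holds and $\gamma>0$. Suppose also that $\mathbb P[A=l\mid Y=l]$ and $\mathbb P[Y=l\mid A=l]$ are at least $(1+\gamma)/2$ for every $l$, and likewise for $B$. Then $\gamma_A,\gamma_B\ge\gamma$, $\sigma\ge\gamma^2$ and $\tilde\rho_*\ge\min_l\rho_l/2$.

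For such annotators and balanced classes, the excess coverage in each class is $O(\sqrt{K\log(7/\beta)/n})$, as with clean labels. The sample size condition becomes $n\gtrsim K\log(K/\beta)$, which is the order needed just to see every class. For guarantee (2), the excess is $O(\sqrt{K\log n/n})$. This matches the order of the many-class bound that [2] obtains with a known matrix.

### 3.2 Learning the smallest prediction sets

A score trained on noisy labels may rank the features incorrectly, and no threshold can repair that. The best possible label-conditional sets have expected size $\sum_kp_k^*$ [25], where

$$
p_k^*=\min\big\{\mathbb E[\phi(X)]:\ \phi:\mathbb R^d\to[0,1],\ \mathbb E[\phi(X)\mid Y=k]\ge1-\alpha\big\}.
$$

Let $\hat\pi(x)$ be a probability vector that estimates the law of $A$ given $X=x$. It can be trained on independent data with a single noisy label. Write

$$
\varepsilon_\pi=\mathbb E\sum_j\big|\hat\pi_j(X)-\mathbb P[A=j\mid X]\big|.
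$$

Append to each feature vector an independent $\omega\sim{\rm Uniform}[0,1]$. There are $J=(2n+1)^{K-1}$ vectors $v\in\mathcal U_k$ with $nv\in\mathbb Z^K$. For each of them, run Algorithm 1 for class $k$ with $\beta/J$ in place of $\beta$ and with the score

$$
s_v(x,\omega)=\big(1-v^\top\hat\pi(x)+\omega/n\big)/3.
$$

Among the resulting regions $\{s_v\le\hat\tau_k\}$, let $\hat R_k$ be one containing the fewest calibration points. Include $k$ in the prediction set when the test point lies in $\hat R_k$.

**Theorem 5.** Under Assumptions 1–2, $\mathbb P[P_k(\hat R_k)\ge1-\alpha]\ge1-\beta$ for every $\hat\pi$. If also $\gamma_B>0$, then with probability at least $1-\beta$,

$$
P_X(\hat R_k)\le p_k^*+\frac{1}{\alpha\gamma_A\rho_k}\left(\varepsilon_\pi+\frac{C}{\gamma_B}\sqrt{\frac{K\log(7J/\beta)}{n}}\right).
$$

The number of second labels needed depends neither on $d$ nor on the complexity of the classifier. Unlike Algorithm 1, this search takes time exponential in $K$.

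## 4 Lower bounds

The first result covers any procedure, possibly randomized, that outputs a region $\hat R$ on which label 1 is included.

**Theorem 6.** Fix $K\ge2$, $\alpha\le1/4$ and $g_A,g_B\in(0,1/4]$. Let $\mathcal M$ consist of the models satisfying Assumptions 1–2 with $X\in[0,1]$, equal class frequencies, $\gamma_A\ge g_A$ and $\gamma_B\ge g_B$. There is a model in $\mathcal M$, with $\gamma_A=g_A$, $\gamma_B=g_B$, $\sigma=g_Ag_B$ and $\tilde\rho_*=1/K$, that has the following property.

Suppose $\mathbb P[P_1(\hat R)\ge1-\alpha]\ge1-\beta$ throughout $\mathcal M$, and put

$$
\epsilon=\min\left\{\frac12,\ \frac{1}{34g_Ag_B}\sqrt{\frac{K\log(1/\beta)}{n}}\right\}.
$$

Then, under that model and with probability at least $1-\beta^{1/4}$:

1. $P_X(\hat R)\ge p_1^*+\alpha\epsilon$.
2. If $\hat R=[0,\hat\tau]$, then $P_1(\hat R)\ge1-\alpha+\alpha\epsilon/2$.

If the procedure does not use the labels $B_i$, both conclusions hold with $\epsilon=1/2$ for every $n$.

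Consider fixed $\alpha$, small $\beta$ and balanced classes. For fixed $K$, Theorem 4(a) then has the optimal dependence on $n$, $\beta$, $\gamma_A$ and $\gamma_B$. For fixed noise constants, Theorem 4(b) has the optimal dependence on $n$, $\beta$ and $K$.

The second result shows that Theorem 5 has no analogue for marginal coverage.

**Proposition 3.** Let $\alpha\le1/3$. There are two models with $K=2$ that satisfy Assumptions 1–2 with $\gamma_A,\gamma_B\ge1/2$ and have the same law of $(X,A,B)$. Their confusion matrices, class frequencies and Bayes classifiers all differ. Any procedure with marginal coverage at least $1-\alpha$ under both has expected set size at least $2-2\alpha$. In either model, the optimal size is $2-3\alpha$.

## 5 Discussion

A second noisy label can replace both the clean data and the knowledge of the contamination matrix in label-conditional conformal classification. For well-conditioned noise and balanced classes, it costs only a constant factor in sample size for guarantee (1).

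The main limitation is Assumption 1, which fails if some examples within a class mislead both annotators more often than others. Our numerical constants are also conservative, and we have not evaluated the algorithm empirically.

Three questions remain open:

- We have not determined the optimal dependence on $\sigma$ or on unequal class frequencies.
- Theorem 6 concerns guarantee (1), so it leaves open the best rate for the weaker guarantee (2).
- It would be useful to attain Theorem 5 in time polynomial in $K$.

## A1 Mathematical proofs

We use five standard inequalities.

**(I1)** Let $\Sigma$ be a sum of independent $[0,1]$-valued variables, with $\mathbb E\Sigma=\mu$. Each of the events $\sqrt\Sigma>\sqrt\mu+z$ and $\sqrt\Sigma<\sqrt\mu-z$ has probability at most $e^{-z^2}$. This is Chernoff's bound combined with $s\log(s/\mu)-s+\mu\ge(\sqrt s-\sqrt\mu)^2$.

**(I2)** [26, Theorem 3.4] Let $\xi_i$ be independent centered vectors with $\|\xi_i\|\le b$ and $\sum_i\mathbb E\|\xi_i\|^2\le V$. With probability at least $1-2e^{-z^2}$,

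$$
\Big\|\sum_i\xi_i\Big\|\le z\sqrt{2V}+2bz^2/3.
$$

**(I3)** [27] Let $\Xi=\sup_f\sum_{i=1}^nf(O_i)$ for i.i.d. observations $O_i$. Suppose the class is countable and each $f$ is centered, with $|f|\le b$ and $n\mathbb Ef^2\le V$. With probability at least $1-e^{-z^2}$,

$$
\Xi\le\mathbb E\Xi+z\sqrt{2(V+2b\,\mathbb E\Xi)}+bz^2/3.
$$

**(I4)** [28, Theorem 1.6] Let $M_i$ be independent centered $K\times K$ matrices with operator norm at most $b$. Suppose $\sum_i\mathbb EM_iM_i^\top$ and $\sum_i\mathbb EM_i^\top M_i$ have operator norm at most $V$. Then

$$
\mathbb P\Big[\Big\|\sum_iM_i\Big\|_{\rm op}\ge s\Big]\le2K\exp\left(-\frac{s^2/2}{V+bs/3}\right).
$$

**(I5)** [29] An empirical distribution function based on $n$ i.i.d. observations has uniform error at most $z/\sqrt{2n}$ with probability at least $1-2e^{-z^2}$.

### A1.1 Preliminaries

**Proof of Proposition 1.** For $u\in\mathcal U_k$, we have $\mathbb E[u_A\mid Y=k]\ge T^A_{kk}-(1-T^A_{kk})\ge\gamma_A$. This proves part 1.

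The $K-1$ equations $\sum_ju_jT^A_{jl}=0$, for $l\ne k$, have a nonzero solution $u$. Equation $l$ gives

$$
T^A_{ll}|u_l|\le(1-T^A_{ll})\|u\|_\infty,
$$

so $|u_l|<\|u\|_\infty$ for every $l\ne k$. Hence $u^k=u/u_k$ belongs to $\mathcal U_k$. Part 1 gives $c_k\in[\gamma_A,1]$.

The triangle inequality gives, for every $v$,

$$
\|T^Av\|_1\ge\sum_l\big(T^A_{ll}-(1-T^A_{ll})\big)|v_l|\ge\gamma_A\|v\|_1. \tag{A1}
$$

Thus $T^A$ is invertible, and each column of its inverse has $\ell_1$ norm at most $1/\gamma_A$. The $u^k$ are the rows of ${\rm diag}(c)(T^A)^{-1}$, which completes part 2.

For part 3, take the rows of $\gamma_B(T^B)^{-1}$. Its columns have $\ell_1$ norm at most 1 by the definition of $\gamma_B$. ∎

**Proof of Theorem 1.** Assumption 1 gives

$$
\mathbb E\big[u_Aw_B\mathbb 1[X\in R]\big]=\sum_l\rho_l\,\mathbb E[u_A\mid Y=l]\,\mathbb E[w_B\mid Y=l]\,P_l(R).
$$

If $u=u^k$ or $w=w^k$, only the term $l=k$ remains. Therefore

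$$
\mathbb E\big[u_Aw_B\mathbb 1[X\in R]\big]=P_k(R)\,\mathbb E[u_Aw_B]
\quad\text{whenever }u=u^k\text{ or }w=w^k. \tag{A2}
$$

The case $u=u^k$ does not require $\gamma_B>0$. Proposition 1 also gives

$$
\mathbb E[u_Aw^k_B]\ge\gamma_A\gamma_B\rho_k\qquad\text{for all }u\in\mathcal U_k. \tag{A3}
$$

Choosing $u=u^k$ shows that the minimum in (3) is at most $P_k(R)$ for every $w\in\mathcal W_k$. By (A3), $w^k\in\mathcal W_k$. At $w=w^k$, the ratio equals $P_k(R)$ for every $u$. ∎

**Proof of Corollary 1.** Choose $R_k$ with $P_k(R_k)-P'_k(R_k)=d_{\rm TV}(P_k,P'_k)$. Take $w^k$ from the first model and $u^k$ from the second, and define

$$
h=\sum_ku^k_Aw^k_B\big(\mathbb 1[X\in R_k]-P'_k(R_k)\big).
$$

Then $|h|\le\sum_k|w^k_B|\le1$. By (A2), its mean under $\mathsf P'$ is zero. By (A2)–(A3), its mean under $\mathsf P$ is at least $\gamma_A\gamma_B\sum_k\rho_kd_{\rm TV}(P_k,P'_k)$. The two means differ by at most $2d_{\rm TV}(\mathsf P,\mathsf P')$. ∎

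### A1.2 Adaptive coverage under an unknown contamination model

**Proof of Theorem 2.** Apply Lemma A1 below with $S_i=\hat s(X_i,k)$. Let $\Xi_k$ correspond to $v_i=u^k_{A_i}e_{B_i}$, and let $\Xi'_k$ correspond to $v_i=w^k_{B_i}e_{A_i}$. By (A2), for all $t$, $u$ and $w$,

$$
\begin{aligned}
\big|\hat H_t(u^k,w)-nF_k(t)\mathbb E[u^k_Aw_B]\big|&\le\|w\|\,\Xi_k,\\
\big|\hat H_t(u,w^k)-nF_k(t)\mathbb E[u_Aw^k_B]\big|&\le\|u\|\,\Xi'_k.
\end{aligned} \tag{A4}
$$

All entries of $u^k$ and $w^k$ lie in $[-1,1]$. Proposition 1 and Lemma A1 therefore give

$$
\sum_k\mathbb E\Xi_k^2\le\frac{16n}{\gamma_A},\quad
\sum_k\|u^k\|^2\le\frac K{\gamma_A},\quad
\sum_k\mathbb E(\Xi'_k)^2\le16n,\quad
\sum_k\|w^k\|^2\le K.
$$

The first line of (A4), used at $t$ and at 1, shows that

$$
L_t(u^k,F_k(t))\le\Gamma_k:=4\Xi_k^2+\frac nK\|u^k\|^2,
\qquad\text{and hence}\qquad \sum_k\mathbb E\Gamma_k\le\frac{65n}{\gamma_A}.
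$$

A minimizer $(\hat u,\hat a)$ of $L_t$ thus satisfies

$$
\|\hat u\|\le\sqrt{K\Gamma_k/n},\qquad
\big|\hat H_t(\hat u,w^k)-\hat a\hat H_1(\hat u,w^k)\big|\le\sqrt{\Gamma_k}\,\|w^k\|.
$$

Combining this with (A3) and the second line of (A4) yields

$$
n\gamma_A\gamma_B\rho_k\sup_t|\hat F_k(t)-F_k(t)|
\le\sqrt{\Gamma_k}\Big(\|w^k\|+2\sqrt{K/n}\,\Xi'_k\Big).
$$

Sum over $k$ and take expectations. By Cauchy–Schwarz, the right side becomes at most

$$
\sqrt{65n/\gamma_A}\,\big(\sqrt K+8\sqrt K\big)\le73\sqrt{nK/\gamma_A}. \qquad ∎
$$

**Lemma A1.** Let $(S_i,v_i)$ be i.i.d. in $[0,1]\times\mathbb R^K$, with $\|v_i\|\le b$ and $n\mathbb E\|v_1\|^2\le V$. Define

$$
\Xi=\sup_{t\in[0,1]}\Big\|\sum_{i=1}^n\big(v_i\mathbb 1[S_i\le t]-\mathbb E[v_i\mathbb 1[S_i\le t]]\big)\Big\|.
$$

Then $\mathbb E\Xi^2\le16V$. For $z\ge1$, we have $\Xi\le10z\sqrt V+3bz^2$ with probability at least $1-e^{-z^2}$.

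**Proof.** Symmetrization with independent signs $\varepsilon_i$ gives

$$
\mathbb E\Xi^2\le4\,\mathbb E\sup_t\Big\|\sum_i\varepsilon_iv_i\mathbb 1[S_i\le t]\Big\|^2.
$$

Condition on the data and sort by $S_i$. The partial sums form a martingale, so Doob's $L^2$ inequality bounds the right side by $16V$.

By right-continuity, $\Xi$ is a supremum over rational $t$ and a countable dense set of unit vectors. Apply (I3) with envelope $2b$, and use $2\sqrt{xy}\le x+y$. This gives $\Xi\le2\mathbb E\Xi+z\sqrt{2V}+8bz^2/3$. Finally, $\mathbb E\Xi\le4\sqrt V$. ∎

**Proof of Theorem 3.** Let $t^*=\inf\{t:F_k(t)\ge1-\alpha\}$. Right-continuity gives $F_k(t^*)\ge1-\alpha$, so it suffices to show that $\hat\tau_k\ge t^*$ with probability at least $1-\beta$.

Put $a^*=\mathbb P[\hat s(X,k)<t^*\mid Y=k]\le1-\alpha$, and define

$$
Z=\sum_{i=1}^nu^k_{A_i}\big(\mathbb 1[\hat s(X_i,k)<t^*]-a^*\big)e_{B_i}.
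$$

The summands are centered by (A2). Their norms are at most 1, and their second moments sum to at most $\nu=n\mathbb E[(u^k_A)^2]$. By (I2) and Lemma A2 below, with probability at least $1-7e^{-z^2}=1-\beta$,

$$
u^k\in\hat{\mathcal U}_k\qquad\text{and}\qquad\|Z\|\le z\sqrt{2\nu}+2z^2/3\le3zr_k.
$$

Suppose that $\hat\tau_k<t^*$ on this event. Choose $t\in(\hat\tau_k,t^*)$ with no calibration score in $(t,t^*)$. This $t$ is certified, so some $w\in\hat{\mathcal W}_k$ attains the strict inequality in (6). Then

$$
w^\top Z=\big\{\hat H_t(u^k,w)-(1-\alpha)\hat H_1(u^k,w)\big\}+(1-\alpha-a^*)\hat H_1(u^k,w).
$$

The first term exceeds $3zr_k$ by (6), and the second is nonnegative by (5). Since $\|w\|\le1$, this contradicts the bound on $\|Z\|$. ∎

**Lemma A2.** Under Assumptions 1–2, with probability at least $1-5e^{-z^2}$, we have $u^k\in\hat{\mathcal U}_k$ and $\max\{\sqrt\nu,z\}\le r_k$.

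**Proof.** Define

$$
\hat\nu=\sum_jn^A_j(u^k_j)^2,\qquad r=\sqrt{\hat\nu}+z,\qquad
W=\sum_i\big(u^k_{A_i}-c_k\mathbb 1[Y_i=k]\big)e_{B_i}.
$$

Let $m_l$ count the points with $Y_i=k$ and $B_i=l$, and let $m=\sum_lm_l$.

The summands of $W$ are centered because $\mathbb E[u^k_A\mid Y,B]=c_k\mathbb 1[Y=k]$. Their norms are at most 2, and their second moments sum to $n\mathbb E\,{\rm Var}(u^k_A\mid Y)\le\nu$. By (I1) and (I2), the following hold together with probability at least $1-5e^{-z^2}$:

$$
\sqrt\nu\le r,\qquad
\sqrt m\le\sqrt{n\rho_k}+z,\qquad
\sqrt{n\rho^A_k}\le\sqrt{n^A_k}+z,\qquad
\|W\|\le z\sqrt{2\nu}+\tfrac43z^2\le3zr.
$$

It remains to show that $r\le r_k$ on this event. Certainly $r\le\sqrt n+z$, so we may assume that the second term in (4) is finite. Since $\rho_k\le2\rho^A_k$,

$$
\sqrt m\le\sqrt{2n^A_k}+(1+\sqrt2)z.
$$

We have $(N^\top u^k)_l=c_km_l+W_l$, with $m_l\le n^B_l$ and $c_k\le1$. The definition of $\hat\sigma$ therefore gives

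$$
\hat\sigma\sqrt{\hat\nu}\le\left(\sum_l\frac{(N^\top u^k)_l^2}{n^B_l}\right)^{1/2}
\le\sqrt m+\frac{3zr}{\sqrt{n_*}}.
$$

Cauchy–Schwarz gives $\hat\sigma\le1$. Adding $\hat\sigma z\le z$ and rearranging yields

$$
r\big(\hat\sigma-3z/\sqrt{n_*}\big)\le\sqrt{2n^A_k}+4z. \qquad ∎
$$

**Proof of Theorem 4.** Put $\mu=n\gamma_A\gamma_B\rho_k$ and

$$
D=\sup_t\ \max_{u\in\hat{\mathcal U}_k}\big|\hat H_t(u,w^k)-nF_k(t)\mathbb E[u_Aw^k_B]\big|.
$$

We first show that

$$
\mu\varphi>2D+3zr_k\|w^k\|\quad\Longrightarrow\quad F_k(\hat\tau_k)\le1-\alpha+\varphi. \tag{A5}
$$

We may assume $\varphi<\alpha$. For every $u\in\hat{\mathcal U}_k$, (A3) gives $\hat H_1(u,w^k)\ge\mu-D\ge0$. Hence $w^k/\|w^k\|\in\hat{\mathcal W}_k$.

By continuity, choose $t_1$ with $F_k(t_1)=1-\alpha+\varphi$. For all $t\ge t_1$ and $u\in\hat{\mathcal U}_k$,

$$
\hat H_t(u,w^k)-(1-\alpha)\hat H_1(u,w^k)\ge\mu\varphi-2D>3zr_k\|w^k\|.
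$$

All these thresholds are certified, so $\hat\tau_k\le t_1$. This proves (A5).

*Part (a).* The claim is trivial if $z>\sqrt n$. Otherwise, (A4) and Lemma A1 with $b=1$ and $V=n$ give $D\le13z\sqrt{nK}$ with probability at least $1-\beta/7$. Also $r_k\le2\sqrt n$ and $\|w^k\|\le\sqrt K$. Thus $2D+3zr_k\|w^k\|\le32z\sqrt{nK}$, and (A5) applies.

*Part (b).* Define

$$
d_k=\|w^k\|^2+\sum_j\mathbb E[(w^k_B)^2\mid A=j].
$$

Apply Lemma A1 to $v_i=w^k_{B_i}e_{A_i}/\sqrt{n\rho^A_{A_i}}$. We may take $V=d_k$ and $b=\sqrt{d_k}/z$, since $n\tilde\rho_*\ge z^2$. Then $\Xi\le13z\sqrt{d_k}$ with probability at least $1-\beta/7$.

On the event of Lemma A3 below, every $u\in\hat{\mathcal U}_k$ satisfies $\sum_jn\rho^A_ju_j^2\le4r_k^2$. Cauchy–Schwarz then gives $D\le2r_k\Xi$. So, with probability at least $1-\beta$,

$$
2D+3zr_k\|w^k\|\le55zr_k\sqrt{d_k}\le\frac{1485z}{\sigma}\sqrt{n\rho^A_kd_k}.
$$

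By (A5), we may take

$$
\varphi_k=\frac{1500z}{\gamma_A\gamma_B\sigma\rho_k}\sqrt{\frac{\rho^A_kd_k}{n}}.
$$

Proposition 1 gives $\sum_kd_k\le2K$. Cauchy–Schwarz now proves the bound on $\sum_k\rho_k\varphi_k$.

For the maximum, the definition of $\sigma$, Assumption 1 and Jensen's inequality give

$$
\sigma^2\,\mathbb E[(w^k_B)^2]\le\mathbb E\big[\mathbb E[w^k_B\mid A]^2\big]\le\mathbb E\big[\mathbb E[w^k_B\mid Y]^2\big]=\gamma_B^2\rho_k.
$$

Therefore $d_k\le2\mathbb E[(w^k_B)^2]/\tilde\rho_*\le2\gamma_B^2\rho_k/(\sigma^2\tilde\rho_*)$. The same argument applied to $u^k$ gives $\rho^A_k\le\mathbb E[(u^k_A)^2]\le\rho_k/\sigma^2$. Substituting both bounds into $\varphi_k$ finishes the proof. ∎

**Lemma A3.** Under the conditions of Theorem 4(b), with probability at least $1-6\beta/7$, we have $n^A_j\ge n\rho^A_j/4$ for all $j$, and $r_k\le27\sqrt{n\rho^A_k}/\sigma$.

**Proof.** By (I1), each of the $2K$ label counts lies between $1/4$ and $9/4$ times its mean, except with total probability at most $4Ke^{-n\tilde\rho_*/4}$.

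The matrices $e_{A_i}e_{B_i}^\top/\sqrt{\rho^A_{A_i}\rho^B_{B_i}}$ have mean $Q$ and operator norm at most $1/\tilde\rho_*$. Both of their second-moment matrices are diagonal, with entries at most $1/\tilde\rho_*$. After centering, apply (I4) with $b=2/\tilde\rho_*$, $V=n/\tilde\rho_*$ and $s=n\sigma/2$. Their average is within $\sigma/2$ of $Q$, except with probability at most $2Ke^{-3n\tilde\rho_*\sigma^2/32}$.

The two failure probabilities sum to at most $6\beta/7$. Outside these events,

$$
\hat\sigma\ge\Big(\frac23\Big)^2\frac\sigma2=\frac{2\sigma}9,\qquad
\frac{3z}{\sqrt{n_*}}\le\frac{3\sigma}{\sqrt{750}}\le\frac\sigma9,\qquad
\sqrt{2n^A_k}+4z\le3\sqrt{n\rho^A_k}.
$$

Substitute these bounds into (4). ∎

**Proof of Proposition 2.** The bound on $\gamma_A$ is immediate, and the argument in (A1) gives the bound on $\gamma_B$. Also $\rho^A_l,\rho^B_l\ge\rho_l/2$.

Write $M_{jl}=\mathbb P[Y=l\mid A=j]$ and $G^A_{jl}=\sqrt{T^A_{jl}M_{jl}}$, and define $G^B$ similarly. Assumption 1 gives $Q=G^A(G^B)^\top$. The diagonal entries of $G^A$ are at least $(1+\gamma)/2$. For unit vectors $x$ and $y$,

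$$
\sum_{j\ne l}|x_jy_l|G^A_{jl}\le\Big(\sum_{j\ne l}x_j^2M_{jl}\Big)^{1/2}\Big(\sum_{j\ne l}y_l^2T^A_{jl}\Big)^{1/2}\le\frac{1-\gamma}2.
$$

So the smallest singular value of $G^A$ is at least $\gamma$. The same holds for $G^B$, and hence $\sigma\ge\gamma^2$. ∎

### A1.3 Learning the smallest prediction sets

**Proof of Theorem 5.** Appending $\omega$ preserves Assumption 1 and makes every score distribution continuous. Validity follows from Theorem 3 and a union bound over the $J$ scores.

For the size bound, put $z^2=\log(7J/\beta)$. Fix a grid vector $v$ with $\|v-u^k\|_\infty\le1/n$, and let $R$ be its calibrated region. Apply Theorem 4(a) to this score and (I5) to all $J$ scores. Except with probability at most $\beta/J+2\beta/7\le\beta$,

$$
P_k(R)\le1-\alpha+\varphi_k,\qquad P_X(\hat R_k)\le P_X(R)+z\sqrt{2/n}. \tag{A6}
$$

From now on, expectations are over a new feature vector, with the data fixed. By Assumption 1 and Proposition 1, the density of $P_k$ with respect to $P_X$ is

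$$
\ell(x)=\frac{\mathbb P[Y=k\mid X=x]}{\rho_k}=\frac{\sum_ju^k_j\,\mathbb P[A=j\mid X=x]}{c_k\rho_k}.
$$

The region $R$ is an upper level set of $\hat\ell=(v^\top\hat\pi-\omega/n)/(c_k\rho_k)$, and

$$
\eta:=\mathbb E|\hat\ell-\ell|\le\frac{\varepsilon_\pi+2/n}{\gamma_A\rho_k}.
$$

Suppose $p=P_X(R)$ exceeds $p^*_k$. Let $\phi^*$ attain $p^*_k$, and set

$$
\lambda=\frac{p-p^*_k}{1-p^*_k},\qquad\phi=(1-\lambda)\phi^*+\lambda.
$$

Then $\mathbb E\phi=p$ and $\mathbb E[\ell\phi]\ge1-\alpha+\alpha(p-p^*_k)$.

An upper level set of $\hat\ell$ maximizes $\mathbb E[\hat\ell\phi]$ among $[0,1]$-valued functions with the same mean. Thus $\mathbb E[\hat\ell(\mathbb 1_R-\phi)]\ge0$, which implies $P_k(R)\ge\mathbb E[\ell\phi]-\eta$. The first bound in (A6) now gives $p\le p^*_k+(\varphi_k+\eta)/\alpha$. The second bound in (A6) completes the proof. ∎

### A1.4 Lower bounds

**Proof of Theorem 6.** We construct models indexed by $\theta\in[0,1/2]$. All classes have frequency $1/K$. Classes $3,\dots,K$ have uniform features and are always labeled correctly.

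Code classes 1 and 2 as $y=+1$ and $y=-1$. Let $h=1$ on $[0,1/2]$ and $h=-1$ on $(1/2,1]$. Given $Y=y$, draw $X$, $A$ and $B$ independently. The density of $X$ is $1+y(1-\theta)h(x)/2$. The labels take values $\pm1$, with means $yg_A/(1-\theta)$ and $yg_B/(1-\theta)$.

All these models belong to $\mathcal M$, and in each of them $P_X$ is uniform. The model in the statement is $\theta=0$. There, $P_1$ has density $3/2$ on $[0,1/2]$ and $1/2$ on $(1/2,1]$, so $p^*_1=1-2\alpha$.

Let $\mathsf P_\theta$ be the law of $(X,A,B)$. Conditional on the first two classes, its density with respect to the uniform law on $[0,1]\times\{\pm1\}^2$ is

$$
1+\tfrac12h(x)(g_Aa+g_Bb)+\frac{g_Ag_B}{(1-\theta)^2}\,ab. \tag{A7}
$$

This is an average of products of three factors, each at least $1/2$, so it is at least $1/8$. Since $(1-\epsilon)^{-2}-1\le6\epsilon$ for $\epsilon\le1/2$,

$$
\chi^2(\mathsf P_0\,\|\,\mathsf P_\epsilon)\le\frac2K\cdot8\,(6\epsilon g_Ag_B)^2\le\frac{\log(1/\beta)}{2n}.
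$$

Let $\Omega$ be the event that $\hat R$ has class-1 coverage below $1-\alpha$ in model $\epsilon$. Its probability in that model is at most $\beta$. By Cauchy–Schwarz, its probability in model 0 is at most

$$
\sqrt{\beta\big(1+\chi^2(\mathsf P_0\,\|\,\mathsf P_\epsilon)\big)^n}\le\beta^{1/4}.
$$

In model $\epsilon$, the class-1 density is at least $(1+\epsilon)/2$. Outside $\Omega$, therefore,

$$
P_X(\hat R^c)\le\frac{2\alpha}{1+\epsilon}\le2\alpha-\alpha\epsilon.
$$

This proves part 1. If $\hat R=[0,\hat\tau]$, the same bound shows that $\hat R^c\subseteq(1/2,1]$. In model 0 we then have $P_1(\hat R^c)=P_X(\hat R^c)/2\le\alpha-\alpha\epsilon/2$, which proves part 2.

Finally, (A7) shows that the law of $(X,A)$ does not depend on $\theta$. For a procedure that ignores $B$, we may therefore take $\epsilon=1/2$, and $\Omega$ has probability at most $\beta$ in both models. ∎

**Proof of Proposition 3.** Let $X$ be uniform on $[0,1]$ and independent of all labels. In the first model, $(\rho_1,\rho_2)=(2/3,1/3)$. Each annotator independently mislabels class 1 with probability $1/4$ and never mislabels class 2. The second model exchanges the roles of the two classes. In both models,

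$$
\big(\mathbb P[A=j,B=l]\big)_{j,l}=\frac18\begin{pmatrix}3&1\\1&3\end{pmatrix}.
$$

The observable laws coincide, so $q_k=\mathbb P[k\notin\hat C(X_{n+1})]$ is the same in both models. Marginal coverage under both requires

$$
\frac{2q_1+q_2}{3}\le\alpha\qquad\text{and}\qquad\frac{q_1+2q_2}{3}\le\alpha.
$$

Adding these gives $q_1+q_2\le2\alpha$, so the expected size is at least $2-2\alpha$. Under either constraint alone, the largest value of $q_1+q_2$ is $3\alpha$. It is attained by omitting only the rarer class, with probability $3\alpha$. ∎
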